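\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}

\title{Scheduling identical coupled tasks to minimize maximum lateness\\ is strongly NP-hard for any two unequal task lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider identical coupled tasks on a single machine. Every job has a first task of length $a$, an exact delay $l$, and a second task of length $b$, so jobs differ only in their due dates. We prove that minimizing maximum lateness is NP-hard in the strong sense for \emph{every fixed} pair of positive integers $a\neq b$, with the common delay being part of the input. The case $a=b$ is polynomial, which completes the classification by task lengths. The hardness persists when $a+b$ divides $l$. If moreover one task is at least twice as long as the other, then the minimum makespan is given by a closed formula. Hence jobs with tasks of lengths $2$ and $1$ and a common delay divisible by $3$ are easy for makespan but strongly NP-hard for maximum lateness.
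\end{abstract}

\section{Introduction}

Surveys of coupled task scheduling and of its applications can be found in Khatami et al.\ \cite{KSC20} and in Chen and Zhang \cite{CZ21}. We use the three-field notation of Graham et al.\ \cite{GLLRK79} in the form adopted by Kubiak \cite{K26}. A job of type $(a_j,l_j,b_j)$ occupies the machine for $a_j$ time units, releases it for exactly $l_j$ time units, and occupies it again for $b_j$ time units. A parameter without a subscript is common to all jobs. The lateness of a job with due date $d_j$ and completion time $C_j$ is $L_j=C_j-d_j$, and $L_{\max}=\max_j L_j$.

Most complexity results in the area concern makespan. Orman and Potts \cite{OP97} proved strong NP-hardness for each of the classes $(a_j,l,b)$, $(a,l,b_j)$ and $(p,l_j,p)$, and gave polynomial algorithms for $(p,p,b_j)$, $(a_j,p,p)$ and $(p,l,p)$. Strong NP-hardness was later shown for $(1,l_j,1)$ by Yu et al.\ \cite{YHL04}, for the same class with a prescribed order of first tasks by Condotta and Shakhlevich \cite{CS12}, and for $(p_j,l,p_j)$ by Fischer and Gy\"orgyi \cite{FG22}. The class that Orman and Potts left unresolved is that of \emph{identical} jobs, $(a,l,b)$. It arises in radar systems and in no-wait robotic cells, see Brauner et al.\ \cite{BFLPW09}. For its makespan, Ahr et al.\ \cite{ABGOR04} gave an algorithm that is linear in the number of jobs and exponential in $l$, and Baptiste \cite{B10} reduced the time to logarithmic for fixed $a$, $l$ and $b$. Lehoux-Lebacque et al.\ \cite{LBF15} solved the cyclic version in polynomial time. The hardness results for identical jobs that we know of add a graph to the input, either of precedence constraints, Blazewicz et al.\ \cite{BEKPTW10}, or of compatibility constraints, Simonin et al.\ \cite{SDGK11}.

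Kubiak \cite{K26} took up maximum lateness and studied the agreeable and disagreeable cases of $1|(p,p,b_j)|L_{\max}$. He pointed out that earlier complexity results for this objective were inherited from makespan, and that no class of coupled tasks had been found on which the two objectives differ in complexity. This raises the question of how much difficulty is caused by the due dates themselves. The problem that isolates this question is $1|(a,l,b)|L_{\max}$. In it $n$ jobs of the same type $(a,l,b)$ are available at time $0$, the machine handles one task at a time, and there is no preemption. The lengths $a$ and $b$ are positive integers, the delay $l$ is a nonnegative integer, and the due dates are integers. The jobs are interchangeable, so the earliest due date (EDD) order is optimal, and only the start times remain to be chosen.

We determine the complexity of this problem for every pair of task lengths. For $a=b$, Section \ref{EQ} observes that the block schedule of Orman and Potts minimizes all completion times at once, so the problem is polynomial. Section \ref{UN} proves the main result: for every fixed pair $a\neq b$, with $l$ part of the input, the problem is NP-hard in the strong sense. In particular $1|(1,l,2)|L_{\max}$ is strongly NP-hard. The same classification follows for total tardiness, for the number of tardy jobs, and for makespan with release dates. Section \ref{MK} gives a formula for the minimum makespan when $a+b$ divides $l$ and one task is at least twice as long as the other. The hardness proof covers such jobs, so they form a class of the kind sought in \cite{K26}.

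\section{Schedules of identical jobs} \label{PRE}

\subsection{Start times}

Let $c=a+b$. Consider two jobs whose start times differ by $x\geq 0$. Their first tasks are disjoint if and only if $x\geq a$, and their second tasks if and only if $x\geq b$. The first task of the later job avoids the second task of the earlier one if and only if $x\leq l$ or $x\geq l+c$. Thus a schedule is a set of start times $0\leq s_1<\dots<s_n$ in which every positive difference $x$ satisfies
\begin{equation} \label{feas}
x\geq \max\{a,b\} \quad\text{and}\quad x\notin (l,\,l+c).
\end{equation}
The $j$th job completes at $s_j+l+c$. This description is symmetric in $a$ and $b$, so from now on we assume $a\geq b$.

Let $d_1\leq\dots\leq d_n$ and put $\sigma_j=d_j-l-c$. We call $\sigma_j$ the \emph{start deadline} of the $j$th job. Since the EDD order is optimal, $L_{\max}\leq 0$ can be achieved if and only if some schedule has $s_j\leq \sigma_j$ for all $j$. Rounding all start times down preserves (\ref{feas}), so it suffices to consider integer start times.

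\subsection{Layers and rows}

As with the patterns of \cite{ABGOR04} and the profiles of \cite{LBF15}, we look at a schedule through successive windows about one delay long. Put
\begin{equation*}
h=\frac{a+b}{2},\qquad \delta=\frac{a-b}{2},\qquad D=l+h .
\end{equation*}
Then $a=h+\delta$, $0\leq \delta<h$, and the interval forbidden by (\ref{feas}) is $(D-h,D+h)$.

Write a start time as $tD+y$ with an integer $t$ and $0\leq y<D$. We call it a \emph{point} at \emph{position} $y$ in \emph{layer} $t$. Let $Y_t$ be the set of positions of the points in layer $t$. By (\ref{feas}),
\begin{enumerate}
\item[(S1)] two points of the same layer have positions at least $a$ apart;
\item[(S2)] two points of consecutive layers have positions at least $h$ apart.
\end{enumerate}
The disjoint union $R_t=Y_t\cup Y_{t+1}$ is called \emph{row} $t$. The following lemma is immediate from (S1) and (S2).

\begin{lemma} \label{row}
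Let $y_0<\dots<y_k$ belong to one row, and let $f$ of the $k$ pairs $y_{i-1},y_i$ have both members in the same layer. Then $y_k-y_0\geq kh+f\delta$.
\end{lemma}

We also need a converse.

\begin{lemma} \label{conv}
Let $Y_t\subseteq[0,l]$ for even $t$ and $Y_t\subseteq[h,l-h]$ for odd $t$. If (S1) and (S2) hold, then the points form a schedule.
\end{lemma}
\begin{proof}
Two start times in the same layer differ by at least $a$ and at most $l$. For consecutive layers the difference lies outside $(l,l+c)$ by (S2), and it is at least $D-(l-h)=c$. For layers further apart it is at least $2D-l=l+c$.
\end{proof}

\section{Equal case} \label{EQ}

The schedule below is the block schedule that Orman and Potts \cite{OP97} use for makespan. We include the short proof for completeness.

\begin{theorem} \label{Teq}
Let $a=b=p$ and $k=\lfloor l/p\rfloor+1$. The start times
\begin{equation*}
s^*_j=(j-1)p+\left\lfloor \frac{j-1}{k}\right\rfloor (l+p)
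\end{equation*}
form a schedule, and every schedule has $s_j\geq s^*_j$ for all $j$. Hence $1|(p,l,p)|L_{\max}$ is solved in $O(n\log n)$ time.
\end{theorem}
\begin{proof}
The times $s_j^*$ come in blocks of $k$. Differences within a block lie in $[p,l]$, and differences between blocks are at least $l+2p$. Thus (\ref{feas}) holds.

Here $h=p$ and $l<kp\leq D=l+p$. We claim that $s_{j+k}-s_j\geq D+kp$ in every schedule. Otherwise keep only the jobs $j,\dots,j+k$ and shift them so that $s_j=0$. They lie in layers $0$ and $1$. The positions in layer $0$ are at most $l$ by (\ref{feas}), and those in layer $1$ are less than $kp$. So row $0$ has $k+1$ points in $[0,kp)$, contrary to Lemma \ref{row}. The claim and the inequalities $s_{j+1}\geq s_j+p$ give $s_j\geq s_j^*$.
\end{proof}

\section{Unequal case} \label{UN}

In this section $a>b\geq 1$ are fixed integers, so $0<\delta<h$. We prove the following theorem.

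\begin{theorem} \label{Tmain}
For every fixed pair of positive integers $a\neq b$, deciding whether an instance of $1|(a,l,b)|L_{\max}$ has a schedule with $L_{\max}\leq 0$ is NP-complete in the strong sense. This remains true if $l$ is restricted to multiples of $a+b$.
\end{theorem}

The idea is as follows. The machine is fully used when first and second tasks alternate, and the alternation can run in different phases. We use two phases, called white and black. The earliest due dates force the schedule to begin with prescribed stretches of the two phases. The mismatches between stretches waste machine time in every layer until a stretch is erased. Erasing a stretch of size $g$ loses $\min\{t,g\}$ task slots in the first $t$ rows, up to a constant. The later due dates bound the total loss for each $t$, and these bounds will determine the multiset of sizes of the erased stretches.

\subsection{Strips}

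The reduction is from \textsc{3-Partition}, which is NP-complete in the strong sense, see Garey and Johnson \cite{GJ79}. Given are positive integers $E$ and $e_1,\dots,e_{3m}$ with $E/4<e_i<E/2$ and $\sum_i e_i=mE$. The question is whether the numbers $e_i$ can be split into $m$ triples of sum $E$ each.

List all three-element sets of indices whose numbers sum to $E$, repeating each set $c$ times. Let $N$ be the length of the list. We may assume $N\geq m$, since otherwise the answer is negative. The \emph{target} $\cT$ is the multiset made of $e_1,\dots,e_{3m}$ and of $N-m$ copies of the three numbers $0,0,E$. It has $3N$ elements, and their sum is $NE$. Define
\begin{align*}
z&=2a-2, & \lambda&=4Nz^2, & K&=3N(\lambda E^2+z^2),\\
G&=4K+3, & T&=3NG+K+1, & H&=2cT(N+2),
\end{align*}
and
\begin{equation*}
g(v)=G+\lambda v^2 \quad (v=0,\dots,E),\qquad\quad F(t)=\sum_{v\in\cT}\min\{t,g(v)\}.
\end{equation*}
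The numbers $z\geq 2$ and $H$ are even. Each $g(v)$ is odd and less than $T$. For every $t$ we have
\begin{equation} \label{budget}
F(t)+3Nz^2\leq 3NG+K=T-1 .
\end{equation}

Each entry of the list, with numbers $e,e',e''$, gives a \emph{strip}. A strip is a sequence of \emph{columns}, numbered from $0$ and divided from left to right into the following groups.
\begin{center}
\begin{tabular}{l|ccccccccccc}
group & $W_0$ & $B_1$ & $Z_1$ & $W_1$ & $B_2$ & $Z_2$ & $W_2$ & $B_3$ & $Z_3$ & $W_3$ & $B_4$\\ \hline
columns & $H+1$ & $g(e)$ & $z$ & $g(0)$ & $g(e')$ & $z$ & $g(0)$ & $g(e'')$ & $z$ & $g(E)$ & $H$
\end{tabular}
\end{center}
The groups $W_k$ are the \emph{white domains}, the groups $B_k$ are the \emph{black domains}, and the groups $Z_k$ are the \emph{zones}. The domains $W_0$ and $B_4$ are the \emph{buffers}. The other six domains are \emph{inner}, and an inner domain with $g(v)$ columns has \emph{label} $v$. White domains begin and end with even columns. The domains $B_1,B_2,B_3$ begin and end with odd columns, and $B_4$ begins with an odd column and ends with an even one.

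A strip has an odd number $w$ of columns. We give it the length $wh+\delta=(w-1)h+a$, which is an integer congruent to $a$ modulo $c$. Place the $N$ strips side by side, starting at position $0$, and \emph{let the delay $l$ be their total length}. Since $c$ divides $N$, it divides $l$. At position $l$ add one final column, treated as the white column $0$ of a further strip. If $P$ is the total number of columns, the final one included, then
\begin{equation} \label{DP}
D=Ph+N\delta .
\end{equation}

Within a strip we measure positions from its left end. The \emph{white points} of column $i$ are the points at position $ih$ in the layers $t\equiv i \pmod 2$. Its \emph{black points} are the points at position $ih+\delta$ in the layers $t\not\equiv i\pmod 2$. All of them correspond to integer start times, because $tD+ih=tl+(t+i)h$ and both $2h$ and $h+\delta$ are integers.

\subsection{The base schedule and sweeps}

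The schedules in this subsection use only the layers $0,\dots,T+1$. The \emph{base schedule} $S^0$ contains all white points of the white domains and of the final column, and all black points of the black domains. It also contains the following \emph{filler} points. Let a zone lie between the columns $q$ and $q+z+1$. Both columns have points in layer $0$, and these points are $(z+1)h-\delta=(c-1)a$ apart. We put $c-2$ filler points between them in layer $0$, so that all resulting gaps equal $a$.

A \emph{right sweep} of zone $Z_k$ numbers the columns of $Z_k\cup W_k$ by $u=1,2,\dots$ from left to right. It removes from column $u$ its white points in the layers $u+1,u+3,\dots$, if it has any, and gives it the black points in the layers $u+2,u+4,\dots$. A \emph{left sweep} of $Z_k$ numbers the columns of $B_k\cup Z_k$ from right to left and does the same with the two colours exchanged. The parities are correct in both cases, since $q$ is odd and $q+z+1$ is even. The \emph{label} of a sweep is the label of the domain that it crosses. A sweep does not change layers $0$ and $1$. See Figure \ref{Fsweep}.

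\begin{figure}[ht]
\centering
$\begin{array}{r|cc|cc|ccc|cc}
 & \multicolumn{2}{c|}{B_k} & \multicolumn{2}{c|}{Z_k} & \multicolumn{3}{c|}{W_k} & \multicolumn{2}{c}{B_{k+1}}\\
u & & & 1 & 2 & 3 & 4 & 5 & & \\ \hline
\text{layer } 0 & & \bullet & \multicolumn{2}{c|}{\times} & \circ & & \circ & \bullet & \\
1 & \bullet & & & & & \circ & & & \bullet\\
2 & & \bullet & & & \circ & & \circ & \bullet & \\
3 & \bullet & & \bullet & & & \circ & & & \bullet\\
4 & & \bullet & & \bullet & & & \circ & \bullet & \\
5 & \bullet & & \bullet & & \bullet & & & & \bullet\\
6 & & \bullet & & \bullet & & \bullet & & \bullet & \\
7 & \bullet & & \bullet & & \bullet & & \bullet & & \bullet
\end{array}$
\caption{A right sweep for $a=2$, $b=1$, shown for a white domain of three columns. The cross is a filler point.}
\label{Fsweep}
\end{figure}

\begin{lemma} \label{sweep}
In each strip of $S^0$ sweep either all three zones to the left or all three zones to the right. The result is a schedule.
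\end{lemma}
\begin{proof}
We apply Lemma \ref{conv}. The leftmost position $0$ and the rightmost position $l$ are used only in even layers, and the odd layers lie in $[h,l-h]$. The filler points satisfy (S1) by construction. They satisfy (S2) because the nearest points of layer $1$ lie beyond the columns $q$ and $q+z+1$. Across the border of two strips, and at the final column, successive columns have positions $h$ apart and use layers of opposite parity, so (S1) and (S2) hold there.

Now take two white or black points of one strip. If they are in the same column, then they are at least two layers apart. If their columns differ by at least $2$, then their positions differ by more than $h$, and by at least $2h>a$ when they share a layer. Suppose that they are in columns $i$ and $i+1$. If they have the same colour, then their positions differ by $h$ and their layers have opposite parity. If the left point is white and the right one is black, then their positions differ by $a$. If the left point is black and the right one is white, then their layers have the same parity, and we only need the layers to be different. Such a pair occurs only in the columns numbered $u$ and $u+1$ by one sweep, with a new point in column $u$ and an old point in column $u+1$. The new point is in a layer at least $u+2$, and the old point is in a layer at most $u$.
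\end{proof}

\subsection{The due dates}

The net number of points that a sweep with label $v$ adds to layer $t$ does not depend on the zone or on the direction. Denote it by $\varepsilon(v,t)$. It is nonnegative, because a point removed from column $u$ is matched by a point added to column $u-1$ in the same layer. Let $n^0_t$ be the number of points of $S^0$ in layer $t$, and put
\begin{equation*}
n_t=n^0_t+\sum_{v\in\cT}\varepsilon(v,t),\qquad t=0,\dots,T+1 .
\end{equation*}
The instance has $n=n_0+\dots+n_{T+1}$ jobs of type $(a,l,b)$. The start deadlines of the first $n_0+n_1$ jobs are the start times in layers $0$ and $1$ of $S^0$. For $t=2,\dots,T+1$, the next $n_t$ jobs have the start deadline $\lceil (t+1)D\rceil-1$. For integer start times this says that they start in layer $t$ or earlier. The due dates are $d_j=\sigma_j+l+c$.

We have $N=O(m^3)$. Hence $n$, $l$ and all due dates are bounded by a polynomial in $m$ and $E$, and so is the time needed to compute them.

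\begin{lemma} \label{yes}
If the \textsc{3-Partition} instance has a solution, then there is a schedule with $L_{\max}\leq 0$.
\end{lemma}
\begin{proof}
For each triple of the solution choose one of its strips and sweep the zones of that strip to the left. Sweep the zones of the other $N-m$ strips to the right. By Lemma \ref{sweep} we obtain a schedule. Its first two layers are those of $S^0$. The labels of the sweeps form $\cT$, so layer $t$ has exactly $n_t$ points. All start deadlines are therefore met.
\end{proof}

For the converse we need one property of the numbers $n_t$.

\begin{lemma} \label{count}
For $1\leq t\leq T$ we have $\sum_{r=1}^{t}(P-n_r-n_{r+1})\leq F(t)+3Nz^2$.
\end{lemma}
\begin{proof}
For $1\le r\le T$, row $r$ of $S^0$ has no point in the zones and one point in every other column. Therefore
\begin{equation*}
P-n_r-n_{r+1}=\sum_{v\in\cT}\bigl(z-\varepsilon(v,r)-\varepsilon(v,r+1)\bigr).
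\end{equation*}
The term of $v$ is the number of columns of a sweep with label $v$ that have no point in row $r$ after the sweep. A column $u\leq z$ has no point in the rows $1,\dots,u$ and has one in every later row. A column $u$ with $z<u\leq z+g(v)$ lacks a point only in row $u$. The sum of the term of $v$ over $r=1,\dots,t$ is thus at most $z^2+\min\{t,g(v)\}$.
\end{proof}

\subsection{The first two layers}

In the rest of this section $S$ is an \emph{arbitrary} schedule with integer start times that meets all start deadlines. The sets $Y_t$ and $R_t$ refer to $S$.

\begin{lemma} \label{first}
Layers $0$ and $1$ of $S$ are the same as those of $S^0$.
\end{lemma}
\begin{proof}
Let $k=n_0+n_1-1$. Layer $0$ of $S^0$ divides $[0,l]$ into $n_1$ \emph{long} gaps of length $2h$ and $k-2n_1$ \emph{short} gaps of length $a$. Layer $1$ of $S^0$ consists of the midpoints of the long gaps, and the last gap is long. Hence
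\begin{equation} \label{tight}
l=kh+(k-2n_1)\delta,\qquad \sigma_1=0,\qquad \sigma_{n_0}=l,\qquad \sigma_{k+1}=2l .
\end{equation}

Consider the first $k+1$ jobs of $S$. We have $s_1=0$, so by (\ref{feas}) those in layer $0$ have positions at most $l$. The others start by $2l$, so they are in layer $1$ at positions at most $l-h$. Let $\nu$ be the number of the latter. We have $\nu\leq n_1$ because $s_{n_0}\leq l$. Order the $k+1$ points by position. At most $2\nu$ of the neighbouring pairs have their members in different layers, so Lemma \ref{row} gives
\begin{equation*}
l\geq kh+(k-2\nu)\delta\geq kh+(k-2n_1)\delta=l .
\end{equation*}
Since $\delta>0$, it follows that $\nu=n_1$ and that every estimate used is tight. So these points too divide $[0,l]$ into $n_1$ long and $k-2n_1$ short gaps, with the points of layer $1$ at the midpoints of the long gaps.

Suppose that the two sequences of gaps differ, and take the first difference. If the gap is long in $S$ and short in $S^0$, then the job at its right end misses its start deadline. If it is short in $S$ and long in $S^0$, then the next job of layer $1$ misses its start deadline. Hence the sequences agree. Finally, any further job of $S$ starts after $2l$, and one job starts at $l$. By (\ref{feas}) the further job starts no earlier than $2l+c=2D$.
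\end{proof}

The start deadlines give $|Y_0|+\dots+|Y_t|\geq n_0+\dots+n_t$ for $t\leq T+1$, and Lemma \ref{first} gives $|Y_0|=n_0$ and $|Y_1|=n_1$. Since $\sum_{r=1}^t|R_r|=\sum_{r=1}^{t}|Y_r|+\sum_{r=2}^{t+1}|Y_r|$, Lemma \ref{count} implies
\begin{equation} \label{loss}
\sum_{r=1}^{t}\bigl(P-|R_r|\bigr)\leq F(t)+3Nz^2\qquad\text{for } t=1,\dots,T .
\end{equation}
Lemma \ref{first} and inequality (\ref{loss}) are all that we shall use about the due dates.

\subsection{Anchors}

We now separate the strips from each other. A buffer column is an \emph{anchor} if $S$ contains all the points that this column has in $S^0$. The position of an anchor belongs to each of the rows $0,\dots,T$.

\begin{lemma} \label{anchor}
Every buffer contains an anchor.
\end{lemma}
\begin{proof}
In row $r$ the intervals $[y,y+h)$, $y\in R_r$, are disjoint, and at most one of them extends beyond $D$. By (\ref{DP}), the part of $[0,D)$ that they leave uncovered has length at most
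\begin{equation*}
D-h(|R_r|-1)\leq h\bigl(P-|R_r|+N+1\bigr).
\end{equation*}
By (\ref{loss}) and (\ref{budget}) the uncovered lengths in the rows $1,\dots,T$ add up to less than $hT(N+2)$.

Fix a buffer. With each of its columns associate the interval $[y,y+h)$, where $y$ is the position of the points of the column in $S^0$. These intervals are disjoint and lie in $[0,D)$. All positions are multiples of $1/2$, and so is $h$. Hence an interval that is not fully covered in some row contributes at least $1/2$ to the total above. There are fewer than $cT(N+2)<H$ such intervals. So the buffer has a column whose interval $[y,y+h)$ is fully covered in each of the rows $1,\dots,T$.

Suppose that $y\in Y_t$, where $0\le t\leq T-1$. By (S2), $Y_{t+1}$ has no point in $(y-h,y+h)$. Thus in row $t+1$ the interval $[y,y+h)$ is covered by the intervals of points of $Y_{t+2}$ alone. By (S1) any two of these intervals are separated by a gap of length at least $\delta>0$. So one of them covers all of $[y,y+h)$, which means that $y\in Y_{t+2}$. By Lemma \ref{first} the first point of the column is in $S$, and the lemma follows by induction.
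\end{proof}

Fix one anchor in each buffer. The columns strictly between the two anchors of a strip form its \emph{core}. The core contains the six inner domains.

Take two successive fixed anchors with $k-1$ columns strictly between them. Their positions differ by $kh+\delta$ if they are in the same strip, and by $kh$ otherwise. As $\delta<h$, each of the rows $0,\dots,T$ has at most $k-1$ points strictly between them. Similarly, if $k$ columns precede the first anchor, then its position is $kh$, and at most $k$ points of the row precede it. If $k$ columns follow the last anchor, then its position is $D-(k+1)h$, and at most $k$ points of the row follow it. We conclude that
\begin{equation} \label{parts}
\text{\emph{in each part cut off by the fixed anchors, a row has no more points than there are columns.}}
\end{equation}

\subsection{Vacancies and colours}

The points of $S$ need not be at the white or black positions, so we assign them to columns by rounding. Let $y$ be the position of a point between the two anchors of a strip, the anchors included, measured from the left end of the strip. We use two \emph{roundings},
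\begin{equation*}
\rho(y)=\left\lfloor \frac{y}{h}\right\rfloor \qquad\text{and}\qquad \rho'(y)=\left\lceil \frac{y-\delta}{h}\right\rceil .
\end{equation*}
Both send the interval $[ih,ih+\delta]$ to $i$. Both are strictly increasing on each row, since the points of a row are at least $h$ apart.

Fix either rounding. Column $i$ is \emph{occupied} in row $r$ if a point of $R_r$ is rounded to $i$. This point is unique. The column is then \emph{white} in row $r$ if the layer of the point has the parity of $i$, and \emph{black} otherwise. A core column that is not occupied in row $r$ has a \emph{vacancy} in that row. The number of vacancies of a core in a row is the number of its columns minus the number of points strictly between its anchors. It is therefore the same for both roundings. By (\ref{parts}), all cores together have at most $P-|R_r|$ vacancies in row $r$. Let $V(t)$ be the total number of vacancies in the rows $1,\dots,t$. Then (\ref{loss}) gives
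\begin{equation} \label{vac}
V(t)\leq F(t)+3Nz^2\qquad\text{for } t=1,\dots,T .
\end{equation}

The next two lemmas hold for either rounding. The first says that a change of colour costs a vacancy.

\begin{lemma} \label{flip}
If a core column of a domain is occupied in row $r$ and its colour there is not the colour of the domain, then it has a vacancy in one of the rows $1,\dots,r-1$.
\end{lemma}
\begin{proof}
By Lemma \ref{first} the column is occupied in row $0$ and has the colour of its domain there. Suppose that it is occupied in rows $t$ and $t+1$. If a point of layer $t+1$ is rounded to it, then this point occupies it in both rows. Otherwise it is occupied by points of layers $t$ and $t+2$. In both cases the colour stays the same.
\end{proof}

The second lemma limits the number of colour changes along a row. It relies on $a\neq b$.

\begin{lemma} \label{once}
Let the columns $i,\dots,i'$ of a strip all be occupied in some row, the first by a point in $[ih,ih+\delta]$ and the last by a point in $[i'h,i'h+\delta]$. Then the colour changes at most once along these columns.
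\end{lemma}
\begin{proof}
Two adjacent columns have different colours exactly when their points are in the same layer. If this happens $f$ times, then Lemma \ref{row} gives $(i'-i)h+f\delta\leq (i'-i)h+\delta$. Since $\delta>0$, we get $f\leq 1$.
\end{proof}

\subsection{Erased domains}

By (\ref{vac}) and (\ref{budget}) we have $V(T)\leq T-1$. Hence some row $r^*\in\{1,\dots,T\}$ has no vacancy in any core. In this row the two roundings coincide, as each maps the points between the anchors of a strip onto the columns in increasing order. The left anchor of a strip is white and the right one is black. By Lemma \ref{once}, in row $r^*$ all white columns of a core precede all its black columns.

For a given strip let $\kappa\in\{0,1,2,3\}$ be the number of domains among $B_1,B_2,B_3$ that are entirely white in row $r^*$. These domains are $B_1,\dots,B_\kappa$. If $\kappa<3$, then $B_{\kappa+1}$ has a black column, so $W_{\kappa+1},\dots,W_3$ are entirely black. We call the three domains
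\begin{equation*}
B_1,\dots,B_\kappa,\ W_{\kappa+1},\dots,W_3
\end{equation*}
\emph{erased}. Let $\cE$ be the multiset of the labels of all $3N$ erased domains.

A column $i$ of a domain is a \emph{post} if in each of the rows $1,\dots,T$ it is occupied by a point in $[ih,ih+\delta]$ and has the colour of its domain. This does not depend on the rounding.

\begin{lemma} \label{post}
Every domain that is not erased contains a post.
\end{lemma}
\begin{proof}
In a buffer the fixed anchor is a post. By Lemma \ref{flip} applied to row $r^*$, under each rounding every column of an erased domain has a vacancy in the rows $1,\dots,T$. There are at least $3NG$ such columns, and $V(T)\leq 3NG+K$. So under each rounding at most $K$ other columns have a vacancy in these rows.

An inner domain has at least $G=4K+3$ columns, and thus contains $2K+1$ disjoint pairs of adjacent columns. If the domain is not erased, then it has two columns $i-1$ and $i$ with no vacancy in the rows $1,\dots,T$ under either rounding. By Lemma \ref{flip} both keep the colour of the domain under both roundings.

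Take any of these rows, and let $y$ be its point with $\rho'(y)=i$. Then $(i-1)h+\delta<y\leq ih+\delta$, so $\rho(y)$ is $i-1$ or $i$. If $\rho(y)=i-1$, then the point $y$ gives one colour to column $i$ under $\rho'$ and the opposite colour to column $i-1$ under $\rho$. This is impossible, as both have the colour of the domain. Hence $\rho(y)=i$ and $y\in[ih,ih+\delta]$, so column $i$ is a post.
\end{proof}

We can now show that no way of erasing the domains is essentially cheaper than sweeping them.

\begin{lemma} \label{key}
For $t=1,\dots,T$ we have $V(t)\geq\sum_{v\in\cE}\min\{t,g(v)\}$.
\end{lemma}
\begin{proof}
We use the rounding $\rho$. Choose a post in every domain that is not erased, taking the fixed anchors in the buffers. An erased domain $B_k$ lies between the posts of $W_{k-1}$ and $W_k$, and an erased domain $W_k$ lies between the posts of $B_k$ and $B_{k+1}$. In both cases the two neighbouring domains are not erased, and both posts have the colour opposite to that of the erased domain. Call the columns strictly between the two posts the \emph{range} of the erased domain. The $3N$ ranges are pairwise disjoint and lie in the cores.

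Take an erased domain with label $v$. If each of the rows $1,\dots,t$ has a vacancy in its range, then the range has at least $t$ vacancies in these rows. Otherwise let $r\leq t$ be a row with no vacancy in the range. By Lemma \ref{once} the colour changes at most once from one post to the other in row $r$. The posts have the same colour, so it does not change at all. Thus all $g(v)$ columns of the erased domain have the colour of the posts in row $r$. By Lemma \ref{flip} each of them has a vacancy in the rows $1,\dots,r-1$. In both cases the range contributes at least $\min\{t,g(v)\}$ to $V(t)$.
\end{proof}

\subsection{From schedules to partitions}

\begin{lemma} \label{no}
If there is a schedule with $L_{\max}\leq 0$, then the \textsc{3-Partition} instance has a solution.
\end{lemma}
\begin{proof}
Let $S$ and $\cE$ be as above. For $v=0,\dots,E$ define the integer
\begin{equation*}
\Delta_v=\sum_{x\in\cE}\min\{v,x\}^2-\sum_{x\in\cT}\min\{v,x\}^2 .
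\end{equation*}
Apply Lemma \ref{key} and (\ref{vac}) with $t=g(v)$. We have $\min\{g(v),g(x)\}=G+\lambda\min\{v,x\}^2$ and $|\cE|=|\cT|$, so $\lambda\Delta_v\leq 3Nz^2<\lambda$. Therefore $\Delta_v\leq 0$ for all $v$. Clearly $\Delta_0=0$.

Let $\mu_v$ be the number of elements of $\cE$ that are at least $v$ minus the number of such elements of $\cT$. Then $\Delta_v-\Delta_{v-1}=(2v-1)\mu_v$ for $v\geq 1$, and summation by parts gives
\begin{equation} \label{abel}
\sum_{x\in\cE}x-NE=\sum_{v=1}^{E}\mu_v=\sum_{v=1}^{E-1}\left(\frac{1}{2v-1}-\frac{1}{2v+1}\right)\Delta_v+\frac{\Delta_E}{2E-1}\leq 0 .
\end{equation}

On the other hand, in a strip with numbers $e,e',e''$ the labels of the erased domains are
\begin{equation*}
(0,0,E),\qquad (e,0,E),\qquad (e,e',E),\qquad (e,e',e'')
\end{equation*}
for $\kappa=0,1,2,3$ respectively. Their sum equals $E$ for $\kappa\in\{0,3\}$ and exceeds $E$ otherwise. Hence (\ref{abel}) holds with equality, and every strip has $\kappa=0$ or $\kappa=3$. All coefficients in (\ref{abel}) are positive, so all $\Delta_v$ vanish. Then all $\mu_v$ vanish, which means that $\cE=\cT$.

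The elements of $\cT$ strictly between $0$ and $E$ are $e_1,\dots,e_{3m}$. The elements of $\cE$ strictly between $0$ and $E$ are the labels that come from the strips with $\kappa=3$, and these come in triples of sum $E$. So the multiset $\{e_1,\dots,e_{3m}\}$ splits into triples of sum $E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tmain}]
By the symmetry noted in Section \ref{PRE} we may assume $a>b$. The problem is in NP, since integer start times form a certificate. By Lemmas \ref{yes} and \ref{no} the instance constructed above has a schedule with $L_{\max}\leq 0$ if and only if the \textsc{3-Partition} instance has a solution. Its size and all its numbers are polynomial in $m$ and $E$, and $a+b$ divides $l$.
\end{proof}

The classification carries over to three related problems. Below $\sum T_j$ is the total tardiness, $\sum U_j$ is the number of tardy jobs, and $r_j$ are release dates.

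\begin{corollary} \label{other}
Let $a$ and $b$ be fixed positive integers, and let $l$ be part of the input. Each of the problems $1|(a,l,b)|\sum T_j$, $1|(a,l,b)|\sum U_j$ and $1|(a,l,b),r_j|C_{\max}$ is polynomial if $a=b$, and NP-hard in the strong sense if $a\neq b$.
\end{corollary}
\begin{proof}
The first two objectives equal zero exactly when $L_{\max}\leq 0$, so Theorem \ref{Tmain} applies. For $a=b$ it suffices to assign the jobs to the start times of Theorem \ref{Teq}, which is an assignment problem. Condition (\ref{feas}) is invariant under reversal of time. Hence makespan at most $C$ can be achieved with release dates $r_j$ if and only if $L_{\max}\leq 0$ can be achieved with due dates $C-r_j$. This gives both claims for the third problem.
\end{proof}

\section{Makespan for delays divisible by $a+b$} \label{MK}

This section shows that makespan is easy on a class of jobs covered by Theorem \ref{Tmain}. Recall that the makespan is $s_n+l+c$.

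\begin{theorem} \label{Tmk}
Let $a\geq 2b$ and $l=\beta c$ for an integer $\beta\geq 0$. Put $\nu=\lceil ((n-1)a-l)/(a-b)\rceil$. The minimum of $s_n$ over all schedules of $n$ jobs equals
\begin{equation*}
\begin{cases}
(n-1)a & \text{if } (n-1)a\leq l,\\
l+\nu c & \text{if } (n-1)a>l \text{ and } n\leq 2\beta+1,\\
(n-1)c & \text{if } n>2\beta+1 .
\end{cases}
\end{equation*}
\end{theorem}
\begin{proof}
The first case is clear from (\ref{feas}). We may assume $s_1=0$. Since $c$ divides $l$, the start times $(j-1)c$ form a schedule. If a schedule has $s_n\leq 2l$, then all its points are in row $0$ at positions in $[0,l]$, as in the proof of Lemma \ref{first}. By Lemma \ref{row} this requires $n\leq 2\beta+1$.

In the second case an optimal schedule has $l<s_n\leq (n-1)c\leq 2l$, so it lies in row $0$ and layer $1$ is not empty. Order its points by position, and let the points of layer $1$ form $\nu'$ maximal runs. Lemma \ref{row} gives
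\begin{equation*}
l\geq (n-1)h+(n-1-2\nu')\delta=(n-1)a-\nu'(a-b),
\end{equation*}
so $\nu'\geq\nu$. The last point of layer $1$ has position at least $(2\nu'-1)h$, and thus $s_n\geq l+\nu c$. To attain this bound, first note that $2\nu\leq n-1$. Indeed, for $k=\lfloor (n-1)/2\rfloor$ we have
\begin{equation*}
(n-1)a-k(a-b)=kc+(n-1-2k)a\leq \lceil (n-1)/2\rceil\, c\leq l .
\end{equation*}
Now put $n-\nu$ points in layer $0$, with $\nu$ gaps of length $c$ followed by gaps of length $a$, and put the midpoints of the first $\nu$ gaps in layer $1$. The last position in layer $0$ is $(n-1)a-\nu(a-b)\leq l$. By Lemma \ref{conv} this is a schedule, and it has $s_n=l+\nu c$.

In the third case every schedule has $s_n>2l$, and we must show that $s_n\geq (n-1)c$. Call an interval $[s_j,s_{j+1}]$ a \emph{step}, and call it \emph{short} if its length is less than $c$. By (\ref{feas}) each of the numbers $s_j\pm D$ is at distance at least $h$ from every start time. So the two translates of a short step by $D$ and by $-D$ contain no start time. They cannot both lie outside $[s_1,s_n]$, since then $s_n\leq s_j+l$ and $s_1\geq s_{j+1}-l$, contrary to $s_n>2l$. Hence at least one of them lies inside a step.

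A step that contains $k\geq 1$ translates in the same direction has length at least $2h+ka$. Thus a step that contains $k\geq 1$ translates in all has length at least $c+ka/2\geq c+kb$. Each short step has length at least $a=c-b$. So the total excess over $c$ of the steps that are not short is at least the total deficit of the short steps, and $s_n\geq (n-1)c$.
\end{proof}

Theorems \ref{Tmain} and \ref{Tmk}, and the symmetry between $a$ and $b$, give the following separation.

\begin{corollary}
Fix positive integers $a$ and $b$, one at least twice the other. For identical jobs $(a,l,b)$ with $l$ divisible by $a+b$, minimizing makespan is polynomial, whereas minimizing maximum lateness is NP-hard in the strong sense.
\end{corollary}

\section{Conclusion}

Due dates alone make coupled task scheduling hard. For fixed positive task lengths the problem $1|(a,l,b)|L_{\max}$ is polynomial if $a=b$ and NP-hard in the strong sense otherwise, although all jobs have the same type and their optimal order is known. The delay has to be part of the input. If $l$ is fixed too, then a bound on $L_{\max}$ can be tested by dynamic programming over patterns as in \cite{ABGOR04}: for each $j$ and each of the constantly many patterns of start times in the $l+c$ time units before $s_j$, keep the least possible $s_j$.

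The reduction uses many distinct due dates, and it needs the earliest of them to be met exactly. It therefore does not settle the case of a fixed number of distinct due dates. Nor does it exclude a polynomial algorithm whose additive error depends only on $a$ and $b$. We leave these two questions open.

\begin{thebibliography}{99}

\bibitem{ABGOR04} D. Ahr, J. B\'ek\'esi, G. Galambos, M. Oswald, and G. Reinelt. An exact algorithm for scheduling identical coupled tasks. \emph{Mathematical Methods of Operations Research}, 59:193--203, 2004.

\bibitem{B10} P. Baptiste. A note on scheduling identical coupled tasks in logarithmic time. \emph{Discrete Applied Mathematics}, 158:583--587, 2010.

\bibitem{BEKPTW10} J. Blazewicz, K. Ecker, T. Kis, C. N. Potts, M. Tanas, and J. Whitehead. Scheduling of coupled tasks with unit processing times. \emph{Journal of Scheduling}, 13:453--461, 2010.

\bibitem{BFLPW09} N. Brauner, G. Finke, V. Lehoux-Lebacque, C. Potts, and J. Whitehead. Scheduling of coupled tasks and one-machine no-wait robotic cells. \emph{Computers \& Operations Research}, 36:301--307, 2009.

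\bibitem{CZ21} B. Chen and X. Zhang. Scheduling coupled tasks with exact delays for minimum total job completion time. \emph{Journal of Scheduling}, 24:209--221, 2021.

\bibitem{CS12} A. Condotta and N. V. Shakhlevich. Scheduling coupled-operation jobs with exact time-lags. \emph{Discrete Applied Mathematics}, 160:2370--2388, 2012.

\bibitem{FG22} D. Fischer and P. Gy\"orgyi. Approximation algorithms for coupled task scheduling minimizing the sum of completion times. arXiv:2207.00394, 2022.

\bibitem{GJ79} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman, 1979.

\bibitem{GLLRK79} R. L. Graham, E. L. Lawler, J. K. Lenstra, and A. H. G. Rinnooy Kan. Optimization and approximation in deterministic sequencing and scheduling: a survey. \emph{Annals of Discrete Mathematics}, 5:287--326, 1979.

\bibitem{KSC20} M. Khatami, A. Salehipour, and T. C. E. Cheng. Coupled task scheduling with exact delays: literature review and models. \emph{European Journal of Operational Research}, 282:19--39, 2020.

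\bibitem{K26} W. Kubiak. On scheduling coupled tasks with exact delays to minimize maximum lateness. arXiv:2602.20010, 2026.

\bibitem{LBF15} V. Lehoux-Lebacque, N. Brauner, and G. Finke. Identical coupled task scheduling: polynomial complexity of the cyclic case. \emph{Journal of Scheduling}, 18:631--644, 2015.

\bibitem{OP97} A. J. Orman and C. N. Potts. On the complexity of coupled-task scheduling. \emph{Discrete Applied Mathematics}, 72:141--154, 1997.

\bibitem{SDGK11} G. Simonin, B. Darties, R. Giroudeau, and J.-C. K\"onig. Isomorphic coupled-task scheduling problem with compatibility constraints on a single processor. \emph{Journal of Scheduling}, 14:501--509, 2011.

\bibitem{YHL04} W. Yu, H. Hoogeveen, and J. K. Lenstra. Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard. \emph{Journal of Scheduling}, 7:333--348, 2004.

\end{thebibliography}
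\end{document}
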